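\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathsf{P}}
\newcommand{\Lead}{\mathsf{L}}

\begin{document}
\title{\textbf{Cycles of Hatred in Large Societies: Nearly Sharp Bounds on the
Period under Random Preferences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of utilitarian beliefs of Nait El Barj and Sautory, the consensus
of $N$ agents who can listen to a leader or to a policymaker may end in a cycle.
We determine, up to logarithmic factors, how long such cycles can be. Suppose
that preferences are independent with densities at most $K$, and that the
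first-period consensus is bounded away from zero. Then, on every network and
with high probability, the transient and the period of the agents' choices
together have length $O(N\log(NK))$. The bound extends to piecewise contractions
of the interval with $N$ independent random discontinuities and a fixed
contraction rate. Its order is exact for $K\ge N^2$. For a fixed value of $K$,
identically distributed agents of equal influence can have a period of order
$N/(\log N)^{12}$ or more, under a distribution that depends on $N$. A single
distribution makes transient plus period at least of order $N/(\log N)^{14}$ for
all large $N$. By contrast, if agents are identically distributed, each has
influence $O(1/N)$, and the infinite-population dynamics converge to a smooth,
linearly stable interior equilibrium, the bound falls to $O((\log N)^2)$ and
long-run hatred obeys a central limit theorem. This covers uniform preferences,
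for which we correct the previously reported equilibrium.
\end{abstract}
\pagebreak

\begin{center}
\emph{``The eternal hourglass of existence is turned upside down again and
again'' -- Friedrich Nietzsche, The Gay Science, \S341.}
\end{center}

\section{Introduction and motivation}

A cycle is only useful to those who can see it repeat. Think of an official who
records the hostility of a town towards a minority. It rises, some residents
become worried about sanctions and turn to reliable news, it falls, and they stop
listening. If she knows that the pattern repeats every few weeks, she can plan
around it. If she knows only that it repeats eventually, she has learned little,
since the repetition may take longer than any record she could keep.

Nait El Barj and Sautory (2024) model this situation. In every period each agent
samples a hateful signal from a leader, a truthful signal from a policymaker, or
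nothing, and the group then reaches a consensus. Their main result, Proposition
5, makes two kinds of claims. For a finite population, the consensus has a stable
limit or is eventually periodic. The proof of periodicity assumes that the
iterates of the consensus map eventually acquire no new discontinuities, and it
gives no bound on the period. For an infinite population with uniform
preferences, the equilibrium is stated to be $1-\chi$, where $\chi$ is the
punishment for a hateful act.

We study the \emph{lock-in time}, the number of periods needed for the choices of
the $N$ agents to become periodic and to complete one cycle. Suppose preferences
are independent with densities bounded by $K$, and the leader's first message
moves the consensus by at least a fixed amount. We show that the lock-in time is
$O(N\log(NK))$ with high probability, uniformly over networks, credibilities and
initial beliefs. No hypothesis on the iterates is needed.

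One might expect a much smaller answer for identically distributed agents.
Sampling error moves the consensus map by about $N^{-1/2}$, which seems to leave
room for only $\sqrt N$ distinguishable levels of hatred. A random map on $N$
states also has cycles of order $\sqrt N$. We show that this expectation fails.
For suitable distributions, depending on $N$ but with uniformly bounded density,
the period is at least $N$ divided by a power of $\log N$. For the lock-in time,
one distribution works for all large $N$. The reason is that the sample is drawn
only once. Its error is almost the same at nearby beliefs, so the dynamics can
cancel it, and can do so again at smaller and smaller scales.

These nearly matching bounds are the main contribution. We complement them by
showing that a stable infinite-population equilibrium, together with dispersed
influence, gives a lock-in time of $O((\log N)^2)$ and Gaussian fluctuations.
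Uniform preferences fall in this case, and their equilibrium turns out to lie
strictly below $1-\chi$.

Section 2 recalls the model and Section 3 discusses earlier work. Section 4 states
and interprets the results, and Section 5 lists what remains open. All proofs are
in the Appendix.

\section{Model}

We use the model with diverse information of Nait El Barj and Sautory (2024,
Section 4.2). A group has $N\ge2$ agents and the punishment is
$\chi\in(0,\frac12)$. Agent $i$ has a taste for blame $\sigma_i\in(0,1)$. She gives
credibility $\phi_i\in(0,1)$ to the leader and $1-\phi_i$ to the policymaker. When
the last consensus is $c\in[0,1]$, her options are:
\[
\begin{array}{lll}
\text{option}&\text{belief }\mu&\text{utility}\\ \hline
\Pol\ \text{(policymaker)}&\phi_ic&\chi(1-2\mu)-\sigma_i(1-\phi_i)\\
\emptyset\ \text{(no signal)}&c&\chi(1-2\mu)\\
\Lead\ \text{(leader)}&\phi_i+(1-\phi_i)c\quad&\chi(1-2\mu)+\sigma_i\phi_i
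\end{array}
\]
Put $s_i=\sigma_i/(2\chi)$ and $d_i(c)=\phi_i+(1-2\phi_i)c$. With the original
tie-breaking convention, her optimal choice is
\begin{equation}\label{rule}
\alpha_i(c)=\begin{cases}
\Pol&\text{if }s_i\le\min\{c,d_i(c)\},\\
\Lead&\text{if }s_i>\max\{1-c,d_i(c)\},\\
\emptyset&\text{otherwise.}
\end{cases}
\end{equation}
Since $d_i(c)$ lies between $c$ and $1-c$, the two bounds in \eqref{rule} are $c$
and $1-c$ when $c\le\frac12$, and both are $d_i(c)$ when $c>\frac12$. Let
$\mu_i(c)$ be the resulting belief.

Communication follows DeGroot (1974), so the network matters only through
non-random influence weights $w_i\ge0$ with sum $1$. The consensus evolves by
\[
c_0=0,\qquad c_{t+1}=F(c_t),\qquad F(c)=\sum_{i=1}^Nw_i\mu_i(c).
\]
Agents with $s_i>1$ always follow the leader, and
$c_1=\sum_{i:s_i>1}w_i\phi_i$ measures their strength.

Write $\alpha=(\alpha_1,\dots,\alpha_N)$. The \emph{itinerary} of $x\in[0,1]$ is
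the sequence of choice profiles $\alpha(F^t(x))$, $t\ge0$. If it is eventually
periodic, let $\tau(x)$ be its least preperiod and $\Pi(x)$ its least period. The
\emph{lock-in time} is $T(x)=\tau(x)+\Pi(x)$. Otherwise set $T(x)=\infty$. We
abbreviate $T=T(0)$ and $\Pi=\Pi(0)$.

For $K\ge1$, a population is \emph{$K$-diffuse} if the types $(s_i,\phi_i)$ are
independent across agents and
\[
\Prob(s_i\in E\mid\phi_i)\le K|E|\qquad\text{for every Borel set }E\subset[0,1],
\]
where $|E|$ is Lebesgue measure. The $\phi_i$ may be deterministic. When types
are identically distributed, we call $f(c)=\E\mu_1(c)$ the
\emph{infinite-population map}.

\begin{example*}
Take two agents with $w=(\frac14,\frac34)$, $\phi_1=\phi_2=\frac12$, $s_1>1$ and
$s_2=0.4$. Then $F(c)=\frac18+\frac78c$ for $c<0.4$, and $F(c)=\frac18+\frac12c$
otherwise. To three decimals the consensus runs through
$0,\ 0.125,\ 0.234,\ 0.330,\ 0.414,\ 0.332,\dots$ From period $3$ on, agent $2$
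alternates between $\emptyset$ and $\Pol$, so $\Pi=2$ and $T=5$. The consensus
approaches the cycle $\{\frac13,\frac5{12}\}$ without reaching it. This is why we
define lock-in through choices.
\end{example*}

\section{Mathematical background and related literature}

When $c_1>0$, the map $F$ is a piecewise contraction, and it need not be
injective. Piecewise contractions can have aperiodic dynamics even with two
pieces; see Laurent and Nogueira (2018). The closest result to our upper bound is
that of Nogueira, Pires and Rosales (2014, 2018). For any $n$ contractions and
almost every position of the $n-1$ discontinuities, they prove that all orbits
are attracted to periodic orbits, of which there are at most $n$. Gaiv\~ao (2022)
shows that, for injective branches and a common translation of the
discontinuities, the exceptional translations have Hausdorff dimension zero. Jain
and Liverani (2025) and Gaiv\~ao and Pires (2026) prove genericity results in
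higher dimension. These theorems do not bound the length of the cycles, and we
know of no earlier estimate of its order in the number of pieces.

Two steps of our upper bound have antecedents in this literature. The principle
that the absence of short returns to a discontinuity limits the number of
itineraries is used by Gaiv\~ao and Nogueira (2022) and Gaiv\~ao (2022). Linear
counts of itineraries and of image intervals appear, for injective maps, in
Catsigeras, Guiraud and Meyroneinc (2020) and Calder\'on and Villar-Sep\'ulveda
(2023). We apply the first principle to one agent at a time, and we count
covering intervals, which requires no injectivity. This keeps the dependence on
$N$ nearly linear. Taking the worst case over independent inputs of bounded
density is the approach of smoothed analysis (Spielman and Teng 2004; Beier and
V\"ocking 2006).

Square-root periods are classical for random mappings (Flajolet and Odlyzko
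1990), which are the usual benchmark for discretised chaotic maps (Grebogi, Ott
and Yorke 1988; Lanford 1998). Our lower bound exceeds this benchmark by
reflecting the state so that a frozen error cancels itself. That device is the
spin echo of Hahn (1950), and nesting it is in the spirit of Khodjasteh and Lidar
(2005). We borrow only the idea from those papers.

Finally, in the threshold model of Granovetter (1978) the state takes $N+1$
values, so a linear bound is automatic. Here the consensus is a real number that
remembers all past choices. Proposition \ref{p2} shows that there is no bound in
terms of $N$ alone.

\section{Application of the model to the timing of hatred}

\subsection{A world with arbitrary influence}

We begin with no restriction on the network or on the credibilities.

\begin{prop}[Upper bound]\label{p1}
For every $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$,
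with the following properties. Let $N\ge2$, $K\ge1$, $u\ge0$ and
\[
M=CN\bigl(\log(NK)+u\bigr).
\]

1. For any weights and any $K$-diffuse population, outside an event of
probability at most $e^{-u}$, the inequality $c_1\ge\gamma$ implies that:
\begin{enumerate}
\item[(a)] every orbit of $F$ converges to a periodic orbit;
\item[(b)] $T(x)\le M$ for every $x\in[0,1]$;
\item[(c)] $F$ has at most $M$ periodic points in total.
\end{enumerate}

2. Let $F_0,\dots,F_N$ be any $(1-\gamma)$-Lipschitz maps of $[0,1]$ into itself,
and let $z_1,\dots,z_N\in[0,1]$ be independent with densities at most $K$. Put
$j(x)=\#\{i:z_i\le x\}$ and $F(x)=F_{j(x)}(x)$, and let itineraries record $j$.
Then (a)--(c) hold with probability at least $1-e^{-u}$.
\end{prop}

Letting $u\to\infty$ and $\gamma\to0$ shows that the consensus of a diffuse
population almost surely converges to a cycle, possibly of length one. (If
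$c_1=0$ it stays at zero.) The proof also shows that this cycle has length $\Pi$.
The condition $c_1\ge\gamma$ says that the leader has a base of unconditional
followers, and it is this base that makes each branch of $F$ a contraction.

\subsection{A world of long cycles}

The next result shows that little can be gained over Proposition \ref{p1}, even
when all agents have the same influence.

\begin{prop}[Lower bounds]\label{p2}
Let $w_i=1/N$. In statements 1 and 2, types are independent and identically
distributed, $\phi_i$ is uniform on $(0,1)$ and independent of $s_i$, and
$\kappa>0$ is an absolute constant.

1. There is a single distribution of $s_i$, with density at most $1500$ on
$[0,1]$, such that for all large $N$, with probability at least $1-N^{-2}$,
\[
c_1\ge\tfrac1{20}\qquad\text{and}\qquad T\ge\kappa N/(\log N)^{14}.
\]

2. For every large $N$ there is a distribution of $s_i$, with density at most
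$1500$ on $[0,1]$, such that with probability at least $1-N^{-2}$,
\[
c_1\ge\tfrac1{20}\qquad\text{and}\qquad\Pi\ge\kappa N/(\log N)^{12}.
\]

3. For $N\ge40$ and $K\ge20N$ there is a $K$-diffuse population for which, almost
surely, $c_1\ge\frac1{80}$ and $\Pi\ge(\lfloor N/20\rfloor-1)\log_2(K/N)$.
\end{prop}

Fix $\gamma\le\frac1{80}$. Among $K$-diffuse populations, the longest period that
occurs with high probability together with $c_1\ge\gamma$ thus has order exactly
$N\log K$ when $K\ge N^2$. For each fixed $K\ge1500$, it has order $N$ up to a
power of $\log N$.

To see the mechanism behind statements 1 and 2, write $F=f+e$, where $e$ is the
sampling error. Suppose the consensus moves from $y$ to a nearby point $x$ in a
region where $f$ has slope $-1$. After the next step the accumulated error is
$e(x)-e(y)$. If $|x-y|$ is about $N^{-1/2}$, this difference is only about
$N^{-3/4}$, so a much finer route can be followed reliably. Repeating the device
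about $\log\log N$ times brings the resolution close to $1/N$.

\subsection{A world with a stable equilibrium}

Long cycles are ruled out when the infinite population settles at a stable point.

\begin{prop}[Stable populations]\label{p3}
Let types be $K$-diffuse with a common distribution that does not depend on $N$,
and let $w_i\le W/N$ for a fixed $W$.

1. Suppose $f^t(0)\to c^*\in(0,1)$, $f$ is continuously differentiable near $c^*$,
and $|f'(c^*)|<1$. Let $\underline c$ and $\overline c$ be the lower and upper
limits of $c_t$ as $t\to\infty$. For some constant $C$, with probability tending
to one as $N\to\infty$,
\[
T\le C(\log N)^2\qquad\text{and}\qquad
\overline c-\underline c\le C\,\frac{\log N}N .
\]
Moreover, in distribution,
\[
\frac{\overline c-c^*}{(\sum_iw_i^2)^{1/2}}\longrightarrow
\mathcal N\left(0,\frac{\operatorname{Var}\mu_1(c^*)}{(1-f'(c^*))^2}\right).
\]

2. If $\sigma_i$ and $\phi_i$ are independent and uniform on $(0,1)$, the
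hypotheses of statement 1 hold with
\[
c^*=\frac12+\frac{\sqrt{9+24\chi-48\chi^2}-3}{8\chi}<1-\chi .
\]
\end{prop}

For $\chi=\frac14$ the equilibrium is $\sqrt3-1\approx0.732$, rather than $0.75$.
The value $1-\chi$ in Nait El Barj and Sautory (2024) results from replacing
$\E[d_1(c)\mathbf 1\{s_1>d_1(c)\}]$ by the product of the two expectations. The
factors are negatively correlated, because the agents whom the leader would move
furthest are the least willing to listen to him. The policy conclusion of that
paper survives: under uniform preferences, $c^*$ depends only on the punishment
and decreases with it.

\section{Conclusion}

With independent preferences of bounded density and a fixed base of followers, a
society locks into a cycle within $O(N\log N)$ periods with high probability.
Some societies need nearly that long, while stable ones with dispersed influence
need only $O((\log N)^2)$ periods. We have not determined the right power of the
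logarithm for fixed $K$. Nor do we know whether one distribution, independent of
$N$, can make the period $\Pi$ itself nearly linear. For a single distribution we
proved this only for the lock-in time.

\section*{References}
{\leftskip=3em \parindent=-3em

\leavevmode Beier, R., and V\"ocking, B. (2006). ``Typical properties of winners and
losers in discrete optimization''. \emph{SIAM Journal on Computing} 35: 855--881.

Calder\'on, A. E., and Villar-Sep\'ulveda, E. (2023). ``Piecewise contracting maps
on the interval: Hausdorff dimension, entropy and attractors''. arXiv:2309.09154.

Catsigeras, E., Guiraud, P., and Meyroneinc, A. (2020). ``Complexity of injective
piecewise contracting interval maps''. \emph{Ergodic Theory and Dynamical Systems}
40: 64--88.

DeGroot, M. H. (1974). ``Reaching a consensus''. \emph{Journal of the American
Statistical Association} 69: 118--121.

Flajolet, P., and Odlyzko, A. M. (1990). ``Random mapping statistics''.
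\emph{EUROCRYPT '89}, 329--354.

Gaiv\~ao, J. P. (2022). ``Hausdorff dimension of the exceptional set of interval
piecewise affine contractions''. arXiv:2211.14140.

Gaiv\~ao, J. P., and Nogueira, A. (2022). ``Dynamics of piecewise increasing
contractions''. \emph{Bulletin of the London Mathematical Society} 54: 482--500.

Gaiv\~ao, J. P., and Pires, B. (2026). ``Multi-dimensional piecewise contractions
are asymptotically periodic''. \emph{Ergodic Theory and Dynamical Systems} 46:
983--1008.

Granovetter, M. (1978). ``Threshold models of collective behavior''.
\emph{American Journal of Sociology} 83: 1420--1443.

Grebogi, C., Ott, E., and Yorke, J. A. (1988). ``Roundoff-induced periodicity and
the correlation dimension of chaotic attractors''. \emph{Physical Review A} 38:
3688.

Hahn, E. L. (1950). ``Spin echoes''. \emph{Physical Review} 80: 580--594.

Jain, S., and Liverani, C. (2025). ``Piecewise contractions''. \emph{Ergodic Theory
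and Dynamical Systems} 45. arXiv:2404.02371.

Khodjasteh, K., and Lidar, D. A. (2005). ``Fault-tolerant quantum dynamical
decoupling''. \emph{Physical Review Letters} 95: 180501.

Lanford, O. E. (1998). ``Informal remarks on the orbit structure of discrete
approximations to chaotic maps''. \emph{Experimental Mathematics} 7: 317--324.

Laurent, M., and Nogueira, A. (2018). ``Rotation number of contracted rotations''.
\emph{Journal of Modern Dynamics} 12: 175--191.

Nait El Barj, H., and Sautory, T. (2024). ``Utilitarian beliefs in social networks:
Explaining the emergence of hatred''. arXiv:2401.07178.

Nogueira, A., Pires, B., and Rosales, R. A. (2014). ``Piecewise contractions
defined by iterated function systems''. arXiv:1408.1663.

Nogueira, A., Pires, B., and Rosales, R. A. (2018). ``Topological dynamics of
piecewise $\lambda$-affine maps''. \emph{Ergodic Theory and Dynamical Systems} 38:
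1876--1893.

Spielman, D. A., and Teng, S.-H. (2004). ``Smoothed analysis of algorithms: Why the
simplex algorithm usually takes polynomial time''. \emph{Journal of the ACM} 51:
385--463.
\par}

\pagebreak
\appendix
\section{Appendix: Proofs}

Intervals may be open, closed, half-open or single points. The positive constants
$C$ and $\kappa$ may change from line to line.

\subsection*{Proof of Proposition 1}

Put $\lambda=1-\gamma$. In this proof, constants depend only on $\lambda$.

\medskip\noindent\textbf{Part 1.} \emph{A common setting for the two statements.}

A \emph{rule} is a map from $[0,1]$ to a set of three actions that is constant on
each member of a partition into at most three intervals. Its \emph{cuts} are the
points where consecutive intervals meet. We consider independent random rules
$\alpha_1,\dots,\alpha_N$ whose sets of cuts $Z_i$ satisfy
\begin{equation}\label{cuts}
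\Prob(Z_i\cap E\ne\emptyset)\le3K|E|\qquad\text{for every Borel set }E\subset[0,1].
\end{equation}
For each profile $a$ we are given a non-random $\lambda$-Lipschitz \emph{branch}
$F_a:[0,1]\to[0,1]$, and $F(x)=F_{\alpha(x)}(x)$. Statement 2 has this form, with
$\alpha_i(x)=\mathbf 1\{z_i\le x\}$.

For statement 1, condition on all the $\phi_i$ and let $c$ increase in
\eqref{rule}. An agent with $s_i\le\frac12$ passes from $\emptyset$ to $\Pol$ at
$c=s_i$. An agent with $\frac12<s_i\le1$ passes from $\emptyset$ to $\Lead$ at
$c=1-s_i$. Since $d_i$ is affine and $d_i(\frac12)=\frac12$, each switches at most
once more, at a point where $d_i(c)=s_i$. An agent with $s_i>1$ never switches. So
$\alpha_i$ is a rule. If it has a cut in $E$, then
$s_i\in E\cup(1-E)\cup d_i(E)$. This is a subset of $[0,1]$ of measure at most
$3|E|$, which gives \eqref{cuts}.

Let $F_a(c)$ be the weighted average of beliefs under the profile $a$. It is
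affine with non-negative slope. Replace it by the zero map if that slope exceeds
$\lambda$. In every profile $\alpha(c)$ the agents with $s_i>1$ choose $\Lead$, so
the original slope is at most $1-\sum_{i:s_i>1}w_i\phi_i=1-c_1$. Hence the
replacement does not change $F$ on the event $c_1\ge\gamma$.

\medskip\noindent\textbf{Part 2.} \emph{A covering estimate.}

Say that a map $g$ has at most $q$ cuts on an interval $I$ if $I$ can be
partitioned into at most $q+1$ intervals on each of which $g$ is
$\lambda$-Lipschitz. The map $F$ has at most $2N$ cuts on $[0,1]$.

\begin{lemma}\label{cover}
If $g$ has at most $q$ cuts on $I$, and $S\subset I$ is covered by $m$ intervals
of length at most $r$, then $g(S)$ is covered by $m+q$ intervals of length at most
$\lambda r$.
\end{lemma}

\begin{proof}
We may take the covering intervals to be disjoint and contained in $I$. Splitting
them along the partition adds at most one interval for each cut. The image of each
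resulting interval has diameter at most $\lambda r$.
\end{proof}

\noindent\textbf{Part 3.} \emph{Late iterates stay away from the cuts.}

Fix an integer $p\ge1$ with $9\le\lambda^{-p/2}$. Let $Z=\bigcup_iZ_i$, and let
$\mathcal E_k$ be the event $\operatorname{dist}(F^k([0,1]),Z)>\lambda^k$.

\begin{lemma}\label{margin}
If $k$ is a positive multiple of $p$, then
$\Prob(\mathcal E_k^c)\le CKN^{p+1}\lambda^{k/12}$.
\end{lemma}

\begin{proof}
Fix $i$ and condition on all the other rules. Partition $[0,1]$ into
$n=\lceil\lambda^{-k/6}\rceil$ intervals of length $\delta=1/n$, called cells. A
cell is \emph{critical} if it meets $Z_i$. There are at most two critical cells.

The choices of the other agents are constant on each of at most $2N-1$ intervals.
Thus, whatever $\alpha_i$ is, $F$ uses branches from a fixed family of at most $6N$
maps. Let $Q$ be the set of fixed points of compositions of between $1$ and $p$ of
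these maps. It has at most $2(6N)^p$ points and does not depend on $\alpha_i$. By
\eqref{cuts},
\begin{equation}\label{far}
\operatorname{dist}(Z_i,Q)>\frac{2\delta}{1-\lambda}
\end{equation}
fails with probability at most $CKN^p\lambda^{k/6}$.

Under \eqref{far}, no orbit returns to the same critical cell within $p$ steps.
Indeed, suppose $x$ and $F^j(x)$ lie in one critical cell, with $1\le j\le p$. The
composition of branches followed by $x$ is $\lambda$-Lipschitz and moves $x$ by at
most $\delta$. Its fixed point is therefore within $\delta/(1-\lambda)$ of $x$, and
$x$ is within $\delta$ of $Z_i$. This contradicts \eqref{far}.

An \emph{outline} consists of at most two marked cells, together with an action
for each of the at most three maximal runs of unmarked cells. There are at most
$27(n+1)^2\le243\lambda^{-k/3}$ outlines. A \emph{completion} of an outline also
assigns an action to each marked cell. Each outline has at most $9$ completions,
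and each completion is constant on the members of a partition into at most five
intervals. Using a completion in place of $\alpha_i$ gives a map with at most
$2N+2$ cuts.

For an outline and a sequence of $k/p$ of its completions, apply the corresponding
maps to $[0,1]$ in order, each one $p$ times. Let $Y$ be the union of all the images
obtained in this way. The set $Y$ does not depend on $\alpha_i$. By Lemma
\ref{cover}, it is covered by at most
\[
243\lambda^{-k/3}\cdot9^{k/p}\cdot\bigl(1+(2N+2)k\bigr)\le CNk\lambda^{-5k/6}
\]
intervals of length at most $\lambda^k$. By \eqref{cuts},
\[
\Prob\bigl(\operatorname{dist}(Z_i,Y)\le\lambda^k\bigr)\le CKNk\lambda^{k/6}.
\]

Under \eqref{far} we have $F^k([0,1])\subset Y$. To see this, mark the critical
cells. The rule $\alpha_i$ is constant on each remaining run, which defines an
outline. During a block of $p$ consecutive steps, a given orbit visits each marked
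cell at most once. So some completion agrees with $\alpha_i$ along that block of the
orbit, as required.

Adding the two probabilities, summing over $i$, and using that $k\lambda^{k/12}$ is
bounded gives the lemma.
\end{proof}

\noindent\textbf{Part 4.} \emph{Lock-in.}

\begin{lemma}\label{lock}
Assume $\mathcal E_k$. Let $V\subset[0,1]$ satisfy $F(V)\subset V$ and lie in an
interval on which $F$ has at most $q$ cuts. Then the points of $F^k(V)$ have at
most $1+qk$ distinct itineraries, and $T(x)\le k+1+qk$ for all $x\in V$.
\end{lemma}

\begin{proof}
By Lemma \ref{cover}, $F^k(V)$ is covered by $1+qk$ intervals of length at most
$\lambda^k$. If $x,y\in F^k(V)$ and $|x-y|\le\lambda^k$, the closed interval between
them misses $Z$, so $\alpha(x)=\alpha(y)$. Their images are again in $F^k(V)$ and
are no further apart. By induction they have the same itinerary, which proves the
first claim. For $x\in V$, two of the points $F^t(x)$ with $k\le t\le k+1+qk$ must
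then share an itinerary, which proves the second.
\end{proof}

Let $k$ be the least positive multiple of $p$ for which the bound in Lemma
\ref{margin} is at most $e^{-u}$. Then $k\le C(\log(NK)+u)$. Assume $\mathcal E_k$.
Lemma \ref{lock} with $V=[0,1]$ and $q=2N$ gives (b).

All periodic points lie in $F^k([0,1])$. Two periodic points with the same
itinerary coincide, since their orbits approach each other. This gives (c).

Finally, let $x_t=F^t(x)$. For $t\ge\tau(x)$ the points $x_t$ and $x_{t+\Pi(x)}$ use
the same branch, so their distance decreases geometrically. Hence $x_t$ converges
along each residue class modulo $\Pi(x)$. The limits are at positive distance from
$Z$, so $F$ is continuous and $\alpha$ is constant near them. They therefore form a
periodic orbit, of least period $\Pi(x)$. This gives (a). \qed

\subsection*{Proof of Proposition 2}

\noindent\textbf{Part 1.} \emph{The sampling error.}

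For $\theta>0$ let $\omega_\theta(r)=\sqrt{\theta\max\{r,\theta\}}$, which increases
with $\theta$. A function $e$ on an interval is \emph{$\theta$-rough} if
$|e(x)-e(y)|\le\omega_\theta(|x-y|)$ for all $x,y$. In that case
$x\mapsto e(b+\ell x)/\ell$ is $(\theta/\ell)$-rough for every $\ell>0$.

\begin{lemma}\label{noise}
Let types be $K$-diffuse and identically distributed, and let $w_i\le W/N$. Then
$f$ is Lipschitz. There is $C_0=C_0(K,W)$ such that, with
$\theta_N=C_0(\log N)/N$, the following hold with probability at least $1-N^{-3}$.
The error $e=F-f$ is $\theta_N$-rough, $|e|\le\sqrt{\theta_N}$, and on every
interval of length $r$ the rules switch at most $C_0(Nr+\log N)$ times in total.
\end{lemma}

\begin{proof}
Let $\nu_i(c)\in\{0,1,2\}$ be the number of switches of $\alpha_i$ on $[0,c]$, and
let $\Delta$ denote the increment from $x$ to $y=x+r$. If $\Delta\nu_i=0$, then
$0\le\Delta\mu_i\le r$. Otherwise $|\Delta\mu_i|\le1$, and by \eqref{cuts} this case
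has probability at most $3Kr$. Hence both $\nu_i$ and $\mu_i+\nu_i$ are
non-decreasing. Their increments lie in $[0,3]$, with mean at most $10Kr$ and
second moment at most $30Kr$. In particular $f$ is Lipschitz.

For either family, the weighted sum of increments has variance at most $30KWr/N$
and summands at most $3W/N$. By Bernstein's inequality and a union bound, with
probability at least $1-N^{-3}/4$ it differs from its mean by at most
\[
C\left(\sqrt{\frac{r\log N}N}+\frac{\log N}N\right)
\]
for all pairs of multiples of $1/N$ in $[0,1]$. The sums are monotone and their
means are $10K$-Lipschitz, so the bound extends to all $x<y$ with a larger $C$.

Subtracting the two families shows that $e$ is $\theta_N$-rough. The same estimate
for $\nu_i$ with weights $1/N$ counts the switches. Hoeffding's inequality gives
$|e(0)|\le C\sqrt{(\log N)/N}$ with probability at least $1-N^{-3}/4$. Together with
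the estimate on increments, this bounds $|e|$ after enlarging $C_0$.
\end{proof}

\noindent\textbf{Part 2.} \emph{Maps that are slow to cross under every rough
error.}

A \emph{$(\theta,D)$-delay} is an $80$-Lipschitz map $G:[-1,20]\to[0,40]$ with the
following property. For every $\theta$-rough $e:[-1,20]\to[-1,1]$ and every
$x_0\in[-1,1]$, the sequence $x_{t+1}=G(x_t)+e(x_t)$ has an index
$n\ge\max\{D,1\}$ such that
\[
x_0,\dots,x_{n-1}\in[-1,20]\qquad\text{and}\qquad G(x_{n-1})=40 .
\]
The constant map $40$ is a $(\theta,1)$-delay for all $\theta$. A delay remains one
when $\theta$ is decreased.

Delays can be joined in a \emph{chain}. Take a finite or summable sequence of
positive scales $\ell_j$ with $\ell_{j+1}\le2\ell_j$, and delays $G_j$. Put $b_1=0$,
$b_{j+1}=b_j+40\ell_j$, and
\[
H(x)=b_j+\ell_jG_j\Bigl(\frac{x-b_j}{\ell_j}\Bigr)\qquad\text{on }
I_j=[b_j-\ell_j,\ b_j+20\ell_j].
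\]
Interpolate linearly between consecutive intervals. The gap after $I_j$ has length
at least $18\ell_j$, and the values at its ends differ by at most $120\ell_j$. So
$H$ is $80$-Lipschitz. Extend it continuously by constants on both sides. Rescaling
the definition of a delay on $I_1,I_2,\dots$ in turn gives:
\begin{quote}
$(*)$ Suppose $e$ is $\theta$-rough and, for each $j\le m$, $|e|\le\ell_j$ and $G_j$
is a $(\theta/\ell_j,D_j)$-delay. Then an orbit of $H+e$ starting in
$[-\ell_1,\ell_1]$ spends at least $D_1$ steps in $I_1$, passes directly to $I_2$ for
at least $D_2$ steps, and so on through $I_m$. At the last point of this passage,
$H$ equals $b_{m+1}$.
\end{quote}

\begin{lemma}\label{echo}
Let $0<\theta\le10^{-4}$. If a $(20\sqrt\theta,D)$-delay exists, then so does a
$(\theta,D/(100\sqrt\theta))$-delay.
\end{lemma}

\begin{proof}
Choose $n\in\{1,2,4,\dots\}$ such that $h=1/(20n)$ lies in
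$[5\sqrt\theta,10\sqrt\theta)$. Then $2n>1/(100\sqrt\theta)$. Form a chain $H$ of
copies of the given delay, using the scale $h$ for the first $n+2$ copies and then
the scales $2h,4h,\dots,nh$ (none if $n=1$). The scales sum to $3nh=3/20$ and the
last is $1/20$. With $m$ the number of copies, we have $b_{m+1}=6$, every $I_j$ lies
in $[-1,5]$, and $0\le H\le6$. Define
\[
G(x)=\begin{cases}
3&x\in[-1,1],\\
21-x&x\in[2,10],\\
40&x\in[11.5,12.5],\\
3+H(18-x)&x\in[13,20],
\end{cases}
\]
and interpolate linearly. The absolute slopes in the three gaps are at most $16$,
$20$ and $74$. So $G$ is $80$-Lipschitz with values in $[0,40]$.

Let $e:[-1,20]\to[-1,1]$ be $\theta$-rough. For $v\in[-1,5]$ put
\[
X(v)=3+H(v)+e(18-v)\in[2,10],\qquad\tilde e(v)=e(18-v)-e(X(v)).
\]
Two steps of $G+e$ act by
\begin{equation}\label{two}
18-v\ \longmapsto\ X(v)\ \longmapsto\ 18-\bigl(H(v)+\tilde e(v)\bigr).
\end{equation}
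Since $\tilde e$ is a difference of two values of $e$, we have
$|\tilde e|\le\sqrt{21\theta}\le h$. If $|v-v'|=r$, then
\[
|X(v)-X(v')|\le80r+\omega_\theta(r)\le81\max\{r,\theta\},
\]
and therefore
\[
|\tilde e(v)-\tilde e(v')|\le\omega_\theta(r)+9\omega_\theta(r)\le\omega_{100\theta}(r).
\]
As $100\theta/h\le20\sqrt\theta$, property $(*)$ applies to $H+\tilde e$.

Now start from $x_0\in[-1,1]$. Then $x_1=3+e(x_0)\in[2,4]$ and $x_2=18-v_0$, where
$v_0=e(x_0)-e(x_1)\in[-h,h]$. By \eqref{two} and $(*)$, the orbit alternates between
$[13,19]$ and $[2,10]$ for at least $2nD$ steps, and then arrives within $h$ of
$18-6=12$. There $G=40$.
\end{proof}

\begin{lemma}\label{delay}
For $0<\theta\le10^{-4}$ there is a $(\theta,D)$-delay with
$D=10^{-4}\theta^{-1}(\log(1/\theta))^{-11}$.
\end{lemma}

\begin{proof}
Let $\xi_j=400(\theta/400)^{2^{-j}}$, so that $\xi_0=\theta$ and
$\xi_{j+1}=20\sqrt{\xi_j}$. Let $r\ge1$ be the first index with $\xi_r>10^{-4}$.
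From $\xi_{r-1}\le10^{-4}$ we get
\[
2^r\le\frac{2\log(400/\theta)}{\log(4\cdot10^6)}\le\log(1/\theta).
\]
Start from a $(\xi_r,1)$-delay and apply Lemma \ref{echo} $r$ times. This gives a
$(\theta,D')$-delay with
\[
D'=\prod_{j<r}\frac1{100\sqrt{\xi_j}}=\prod_{j<r}\frac{\xi_{j+1}}{2000\,\xi_j}
\ge\frac{10^{-4}}{2000^r\,\theta}.
\]
Since $2000<2^{11}$, we have $D'\ge D$.
\end{proof}

\noindent\textbf{Part 3.} \emph{Realising a given map by a distribution of
preferences.}

Let $\phi_1$ have mean $\frac12$ and be independent of $s_1$. For $c\le\frac12$, put
$A(c)=\Prob(s_1\le c)$ and $B(c)=\Prob(s_1>1-c)$. By \eqref{rule},
\begin{equation}\label{AB}
f(c)=c+\tfrac12\bigl[(1-c)B(c)-cA(c)\bigr].
\end{equation}
Set $z=0.271$ and $J=[z-10^{-5},z+10^{-5}]$.

\begin{lemma}\label{real}
For every $80$-Lipschitz map $g:J\to J$ there is a distribution of $s_1$, with
density at most $1500$ on $[0,1]$ and at least $200$ on $J$, such that $f=g$ on $J$
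and $f(c)=0.1+0.9c$ on $[0,0.2]$.
\end{lemma}

\begin{proof}
Let $B=0.2$ to the left of $J$, let it have slope $300$ on $J$, and let $B=0.206$ to
the right of $J$. On $J$ define $A$ by
\[
cA(c)=(1-c)B(c)+2(c-g(c)).
\]
Then $0.53<A<0.56$ on $J$, and almost everywhere on $J$
\[
cA'=300(1-c)+2-2g'-A-B\in[59,381].
\]
Hence $200\le A'\le1500$ there. Set $A=0$ on $[0,0.2]$ and $A(\frac12)=0.794$, and
interpolate linearly in the two gaps. Now $A$ and $B$ are non-decreasing and
$1500$-Lipschitz, and $A(\frac12)+B(\frac12)=1$. Give $s_1$ the density $A'(s)$ on
$(0,\frac12)$ and $B'(1-s)$ on $(\frac12,1)$, and spread the remaining mass $0.2$
uniformly on $(1,1/(2\chi))$. Formula \eqref{AB} gives the claim.
\end{proof}

In Parts 4 and 5, $\theta_N$ is given by Lemma \ref{noise} with $K=1500$ and $W=1$.
It does not depend on $g$. We work on the event of that lemma, with $N$ large. The
orbit of $0$ under $f$ begins $0,\ 0.1,\ 0.19,\ z$, so
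\begin{equation}\label{entry}
c_1\ge\tfrac1{20},\qquad c_1,c_2\le0.2,\qquad|c_3-z|\le3\sqrt{\theta_N}.
\end{equation}
We also fix $\ell=10^{-7}$.

\medskip\noindent\textbf{Part 4.} \emph{Statement 1.}

Let $\ell_j=\ell/j^2$ and $\vartheta_j=10^{-4}2^{-j}$ for $j\ge1$. By Lemma
\ref{delay} there are $(\vartheta_j,D_j)$-delays $G_j$ with
$D_j\ge\kappa2^jj^{-11}$. Let $H$ be their infinite chain. Since
$40\sum_j\ell_j<10^{-5}$, the map $g(c)=z+H(c-z)$ sends $J$ into $J$. Take the
distribution given by Lemma \ref{real}. It does not depend on $N$.

Let $m$ be the largest index with $\theta_N\le\vartheta_m\ell_m$. Then
$m\le C\log N$, and maximality gives $2^m\ge\kappa N/(\log N)^3$. Hence
$D_m\ge\kappa N/(\log N)^{14}$. For large $N$ and all $j\le m$ we have
$3\sqrt{\theta_N}\le\ell_j$ and $\theta_N/\ell_j\le\vartheta_j$. By \eqref{entry} and
$(*)$, there is a time $t\ge D_m$ such that
\[
\max_{t'<t}c_{t'}\le z+b_m+20\ell_m,\qquad z+b_m+39\ell_m\le c_t<\tfrac12 .
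\]
Except with probability at most $(1-\ell_m)^N\le N^{-3}$, some $s_i$ lies strictly
between $z+b_m+20\ell_m$ and $z+b_m+39\ell_m$. That agent chooses $\Pol$ for the
first time at $t$. Every profile in an itinerary already occurs before the lock-in
time, so $T>t\ge D_m$. The total failure probability is at most
$2N^{-3}\le N^{-2}$.

\medskip\noindent\textbf{Part 5.} \emph{Statement 2.}

By Lemma \ref{delay} there is a $(\theta_N/\ell,D)$-delay $G$ with
$D\ge\kappa N/(\log N)^{12}$. Extend it continuously by a constant to the left of
$-1$, by $0$ on $[39,\infty)$, and linearly on $[20,39]$. Apply Lemma \ref{real} to
$g(c)=z+\ell G((c-z)/\ell)$.

By \eqref{entry}, the rescaled consensus $(c_t-z)/\ell$ is in $[-1,1]$ at $t=3$. It
stays in $[-1,20]$ for at least $D$ steps, jumps to $[39,41]$, returns at once to
$[-1,1]$, and repeats this pattern forever. Except with probability at most
$N^{-3}$, some $s_i$ lies in $(z+20\ell,z+39\ell)$. That agent chooses $\Pol$
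exactly at the visits to $[39,41]$. These visits occur infinitely often and are
more than $D$ steps apart. By Proposition \ref{p1} the itinerary is almost surely
eventually periodic, and so $\Pi\ge D$.

\medskip\noindent\textbf{Part 6.} \emph{Statement 3.}

Let $n=\lfloor N/20\rfloor\ge N/40$, $\varepsilon=1/K$ and $\phi_i=\frac12$. For
$0\le j\le n$ put $y_j=(n+j)/(4n+j)$. Then $y_0=\frac14$, $y_n=\frac25$ and
$y_j-y_{j-1}\ge3/(25n)>2/N$. Take independently:
\begin{itemize}
\item $n$ agents with $s_i>1$;
\item $3n$ agents with $s_i$ uniform on $(0,\varepsilon)$;
\item for each $1\le j\le n$, one agent for whom $r_j=1-s_i$ is uniform on
$(y_{j-1}-\varepsilon,y_{j-1})$;
\item $N-5n$ agents with $s_i$ uniform on $(y_{n-1},y_{n-1}+\varepsilon)$.
\end{itemize}
This population is $K$-diffuse. Put $r_0=\varepsilon$ and $r_{n+1}=y_{n-1}$, and call
$(r_j,r_{j+1}]$ stage $j$. In stage $j$ there are $n+j$ agents choosing $\Lead$ and
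$3n$ choosing $\Pol$, so
\[
F(c)=c+\frac{4n+j}{2N}(y_j-c),\qquad\text{where }\frac{4n+j}{2N}\le\frac18 .
\]
The point $c_1=n/(2N)\in[\frac1{80},\frac1{40}]$ is in stage $0$. In stage $j<n$ the
orbit increases towards $y_j$ until it enters $(r_{j+1},y_j)$, which is part of
stage $j+1$. For $1\le j<n$, its distance to $y_j$ must fall from more than $2/N$
to less than $\varepsilon$, and each step leaves at least half of that distance. So
each of these stages lasts at least $\log_2(K/N)$ steps.

From stage $n$ the orbit moves up by more than
$\frac{5n}{2N}\cdot\frac2N\ge\frac1{8N}>2\varepsilon$, and lands in
$(y_{n-1}+\varepsilon,\frac25)$. There $2n$ agents choose $\Lead$ and all others choose
$\Pol$, so the next consensus is $c/2+n/N\in(\frac18,\frac14)$. This point is in stage
$0$ or in $(r_1,y_0)$, and the circuit starts again. The last group chooses $\Pol$
exactly once in each circuit. Hence the period, which exists almost surely by
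Proposition \ref{p1}, is at least $(n-1)\log_2(K/N)$. \qed

\subsection*{Proof of Proposition 3}

\noindent\textbf{Part 1.} \emph{Lock-in time and amplitude.}

By continuity $f(c^*)=c^*$, and $f(0)>0$ because $c^*\ne0$. Put $\gamma=f(0)/2$.
Choose a closed interval $U\subset(0,1)$ centred at $c^*$ on which $f$ is
continuously differentiable and $|f'|\le\rho<1$. Choose $t_0$ with $f^{t_0}(0)$ in
the interior of $U$. Work on the event of Lemma \ref{noise}, and write
$\theta=\theta_N$. Since $f$ is Lipschitz and $|e|\le\sqrt\theta$, for large $N$ we have
$c_1\ge\gamma$, $c_{t_0}\in U$ and $F(U)\subset U$.

For $x,y\in U$,
\[
|F(x)-F(y)|\le\rho|x-y|+\omega_\theta(|x-y|)\le\tfrac{1+\rho}2|x-y|+C\theta .
\]
So for some $t_1\le C\log N$, the set $V=F^{t_1}(U)$ has diameter at most $C\theta$.
It satisfies $F(V)\subset V$ and contains $c_t$ for $t\ge t_0+t_1$. This bounds
$\overline c-\underline c$.

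By Lemma \ref{noise}, $F$ has at most $q\le C\log N$ cuts on the convex hull of $V$.
By Lemma \ref{margin}, there is $k\le C\log N$ such that $\mathcal E_k$ fails with
probability at most $1/N$. On $\mathcal E_k$, Lemma \ref{lock} gives
\[
T\le t_0+t_1+k+1+qk\le C(\log N)^2 .
\]

\noindent\textbf{Part 2.} \emph{Fluctuations.}

For $t\ge t_0$ we have $|c_{t+1}-c^*|\le\rho|c_t-c^*|+\sqrt\theta$. For large $t$ it
follows that $|c_t-c^*|\le C\sqrt\theta$, and then by roughness that
$e(c_t)=e(c^*)+O(\theta^{3/4})$. Also $c_{t+1}-c_t=O(\theta)$. Therefore
\[
c_t-f(c_t)=e(c^*)+O(\theta^{3/4}).
\]
Let $c_t\to\overline c$ along a subsequence. By the mean value theorem, as
$N\to\infty$,
\[
\bigl(1-f'(c^*)+o(1)\bigr)(\overline c-c^*)
=\sum_iw_i\bigl(\mu_i(c^*)-c^*\bigr)+O(\theta^{3/4}).
\]
Since $(\sum_iw_i^2)^{1/2}\ge N^{-1/2}$, the last term is negligible after
normalisation. The variables $\mu_i(c^*)-c^*$ are bounded, centred, independent and
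identically distributed, and $\max_iw_i/(\sum_iw_i^2)^{1/2}\le W/\sqrt N$.
Lindeberg's central limit theorem completes the proof of statement 1.

\medskip\noindent\textbf{Part 3.} \emph{Uniform preferences.}

Here $s_1$ has density $2\chi<1$ on $[0,1]$. For $c\le\frac12$, use \eqref{AB} with
$A(c)=2\chi c$ and $B(c)=1-2\chi(1-c)$. For $c>\frac12$ we have
$\mu_1(c)=\phi_1c+d\,\mathbf 1\{s_1>d\}$, where $d=d_1(c)$ is uniform on $(1-c,c)$ and
independent of $s_1$. Hence $f(c)=c/2+\E d-2\chi\E d^2$, with $\E d=\frac12$ and
$\E d^2=\frac14+(2c-1)^2/12$. Altogether,
\[
f(c)=\frac{1+c-\chi}2-\chi(2c-1)^2\times
\begin{cases}1/2&\text{if }c\le\frac12,\\ 1/6&\text{if }c>\frac12.\end{cases}
\]
This function is continuously differentiable, increasing and strictly concave. It
satisfies $f(0)>0$, $f(\frac12)>\frac12$ and $f(1)<1$. So it has a unique fixed point
$c^*$, which lies in $(\frac12,1)$, and $f^t(0)$ increases to $c^*$. Moreover
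\[
f'(c^*)=\tfrac12-\tfrac{2\chi}3(2c^*-1)\in(0,\tfrac12).
\]
The fixed-point equation is
\[
c^*=1-\chi-\tfrac\chi3(2c^*-1)^2 .
\]
It shows that $c^*<1-\chi$ and that $c^*$ decreases with $\chi$. Its root in
$(\frac12,1)$ is the value in statement 2. \qed

\end{document}
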